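\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rkn}{\operatorname{rk}_+}
\newcommand{\hsb}{\operatorname{hsb}}
\newcommand{\nnb}{\operatorname{nnb}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\setlist[enumerate]{label={\itshape(\roman*)}}

\begin{document}

\title{Dimension Thresholds for the Hyperplane Separation and Nuclear Norm Bounds on Extension Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
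\maketitle

\begin{abstract}
The hyperplane separation bound and the nonnegative nuclear norm bound of Fawzi and Parrilo are lower bounds on the extension complexity of a polytope. Both depend on the choice of slack matrix. We prove that in low dimension no choice lifts them above an absolute constant. For the nuclear norm bound we find the exact threshold: it is bounded on all polytopes of dimension at most $13$, under all row and column scalings, and unbounded on an explicit family of dimension $14$. The hyperplane separation bound is bounded in the same sense up to dimension $7$ and unbounded in dimension $14$. For this bound, dimensions $8$ to $13$ remain open.
\end{abstract}

\section{Introduction}

An \emph{extension} of a polytope $P$ is a polytope that some affine map takes onto $P$. The \emph{extension complexity} $\xc(P)$ is the smallest number of facets of an extension. Yannakakis \cite{Yan} identified it with the nonnegative rank of a slack matrix of $P$, and the exponential lower bounds for the cut, TSP and matching polytopes \cite{FMP,Rot} rest on this identification.

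Some lower bounds on the nonnegative rank see only the support of a matrix. We consider two that use the values of its entries. One is the \emph{hyperplane separation bound}, which is the tool in Rothvo{\ss}'s proof for the matching polytope \cite{Rot}. The other is its Euclidean counterpart, the \emph{nonnegative nuclear norm bound} of Fawzi and Parrilo \cite{FPa}.

Brugger \cite{Bru} showed that hyperplane separation gives only trivial bounds for the canonical slack matrices of spanning tree polytopes and graphic zonotopes. For the latter it gives at most $4$. The failure for spanning trees is substantial, since Pelleriti and Pokutta \cite{PP} have since proved a nearly cubic lower bound for the complete graph. However, a negative result for one slack matrix need not carry over to another. Both bounds change when rows and columns are rescaled or redundant inequalities are added, and the question of how much can be gained by a better choice is raised in \cite{Bru,FPa}.

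All these operations preserve the rank of a slack matrix, which is $d+1$ for a polytope of dimension $d\ge1$. We therefore ask: for which $r$ are the two bounds bounded on \emph{all} nonnegative matrices of rank at most $r$? Extension complexity itself is unbounded already in the plane. A generic $n$-gon has extension complexity at least $\sqrt{2n}$ \cite{FRT}, and the convex hull of $n$ random points on a sphere of fixed dimension typically has extension complexity $\Theta(\sqrt n)$ \cite{KSZ}.

For the nuclear norm bound we answer the question completely: \emph{it is bounded on the nonnegative matrices of rank at most $r$ if and only if $r\le14$} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The result has an elementary geometric form. Take two finite families of vectors in the unit ball of $\R^{14}$ such that all inner products between the families are nonnegative. Then the same inner products are realized by entrywise nonnegative vectors, in some dimension, whose lengths are bounded by an absolute constant. In $\R^{15}$ this is false (Corollary~\ref{cor:threshold}).

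For the hyperplane separation bound we prove boundedness for $r\le8$ and unboundedness for $r\ge15$. Thus a constant upper bound, like the one in \cite{Bru}, holds for every polytope of dimension at most $7$, every slack matrix and every scaling. We do not determine the exact threshold for this bound.

The closest threshold result that we know of comes from quantum information. Toner and Bacon \cite{TB} simulated qubit correlations exactly with shared randomness and a bounded amount of communication. De Gois, Santos and Vieira \cite{GSV} recently showed that such simulations cease to exist in quantum dimension four. Their theorems concern communication cost and the particular matrices $(|\langle x,y\rangle|^2)_{x,y\in\m{C}^k}$, of rank $k^2$. Our example of rank $15$ is a quaternionic relative of theirs. Our upper bounds, which take up most of the paper, assume nothing beyond nonnegativity and rank.

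Section~\ref{sec:prelim} introduces the two bounds. Section~\ref{sec:small} studies the entries of size at most $\eps$ in a nonnegative matrix of rank $r$. A combinatorial lemma organizes these entries into rectangles, at a cost equal to the cube root of the number of certain chains in a cone. A Fourier argument shows that the relevant chains number less than $\eps^{-(r-2)/2}$ by a power of $\eps$. The cost is therefore $W=O(\eps^{-\alpha})$ with $\alpha<(r-2)/6$. In Section~\ref{sec:limit} we rescale the rectangles and recurse. The recursion converges for hyperplane separation if $\alpha<1$, and for the nuclear norm if $\alpha<2$. This is where the ranks $8$ and $14$ come from.

\section{Slack matrices and two norm-based bounds}\label{sec:prelim}

The \emph{nonnegative rank} $\rkn(S)$ of $S\in\R^{I\times J}_{\ge0}$ is the least number of terms in a decomposition $S=\sum_k u_kv_k^T$ with $u_k,v_k\ge0$. Suppose that a polytope $P$ of dimension $d\ge1$ is given both as the convex hull of finitely many points and, within its affine hull, by finitely many supporting inequalities. The slacks of the points in the inequalities form a \emph{slack matrix} of $P$. It has rank $d+1$ and nonnegative rank $\xc(P)$ \cite{Yan}. The same holds after multiplying its rows and columns by positive numbers.

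For $p\in\{2,\infty\}$ let
\[
 \nu_p(S):=\min\Big\{\sum_k\|u_k\|_p\|v_k\|_p \colon\ S=\sum_k u_kv_k^T,\ u_k,v_k\ge0\Big\}.
\]
These functions are positively homogeneous and subadditive, and they do not increase on passing to a submatrix. Write $\|S\|_\infty$ for the largest entry of $S$ and $\|S\|_F$ for its Frobenius norm. For $S\neq0$ put
\[
 \hsb(S):=\frac{\nu_\infty(S)}{\|S\|_\infty},\qquad
 \nnb(S):=\Big(\frac{\nu_2(S)}{\|S\|_F}\Big)^2 .
\]
Every vector with entries in $[0,1]$ is a convex combination of $0/1$ vectors. So $\nu_\infty(S)$ is the least total weight of a nonnegative combination of $0/1$ matrices of rank one that equals $S$. Hence $\hsb$ is the hyperplane separation bound in the dual form of \cite[Proposition~3]{Bru}. The quantity $\nnb$ is the nonnegative nuclear norm bound.

\begin{proposition}[\cite{Rot,FPa}]
Every nonnegative matrix $S\ne0$ satisfies $\rkn(S)\ge\hsb(S)$ and $\rkn(S)\ge\nnb(S)$.
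\end{proposition}

Inequalities between vectors or matrices are entrywise. A scalar that is added to or compared with a vector or matrix stands for the corresponding constant array. Logarithms are to base two. The letter $C$ denotes positive constants that depend only on the rank $r$ and may change from line to line.

We will repeatedly use bases of maximum volume.

\begin{lemma}\label{lem:basis}
A nonempty compact subset $A$ of an $r$-dimensional real vector space contains a basis of its span in which every element of $A$ has coefficients in $[-1,1]$. If $A$ consists of nonnegative vectors, then the sum $u$ of this basis satisfies $x\le u$ for all $x\in A$.
\end{lemma}
\begin{proof}
Choose a basis in $A$ whose determinant has maximum absolute value and apply Cramer's rule.
\end{proof}

The next lemma says that only the small entries of a matrix can make $\nu_\infty$ large.

\begin{lemma}\label{lem:far}
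If $S$ has rank at most $r$ and entries in $[\eps,1]$, where $\eps>0$, then $\nu_\infty(S-\eps/2)\le(4r/\eps+2)^r+1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:basis} to the rows and write each row as $x=\sum_k\lambda_kb_k$. Round each $\lambda_k$ down to a multiple $\lambda'_k$ of $\eps/(2r)$ and let $x'=\sum_k\lambda_k'b_k$. Then $x-\eps/2\le x'\le x$, and
\[
 x-\eps/2=(x'-\eps/2)+\sum_k(\lambda_k-\lambda_k')b_k .
\]
The vector $x'-\eps/2$ has entries in $[0,1]$ and takes at most $(4r/\eps+2)^r$ values. Use one rank-one term for each value and one for each $b_k$.
\end{proof}

Call a nonnegative matrix \emph{normalized} if every row has maximum $1$ and the row space contains the all-one vector $\one$.

\begin{lemma}\label{lem:normal}
Let $S\ge0$ have rank at most $r$, entries at most $1/r$, and no zero row or column. Then $S$ is a submatrix of $D_1S'D_2$, where $S'$ is normalized of rank $r$ and $D_1,D_2$ are diagonal matrices with entries in $[0,1]$.
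\end{lemma}
\begin{proof}
Take the direct sum with $1/r$ times an identity matrix, so that the rank is exactly $r$. By Lemma~\ref{lem:basis}, the row space contains a vector $u$ with $0<u\le1$ that dominates all rows. Divide column $j$ by $u(j)$, and then divide each row by its maximum.
\end{proof}

\section{Rectangles and small entries}\label{sec:small}

\subsection{Random labellings}

Let $X,Y$ be finite sets. A \emph{rectangle} is a set $A\times B$ with $A\subseteq X$ and $B\subseteq Y$. Fix a finite family of rectangles $(A_z\times B_z)_{z\in Z}$. A \emph{labelling} gives some of the elements $x\in X$ a label $z$ with $x\in A_z$, and some of the elements $y\in Y$ a label $z$ with $y\in B_z$. If both $x$ and $y$ are labelled, the pair $(x,y)$ is a \emph{match} when the labels are equal and a \emph{clash} otherwise. A random labelling has \emph{densities} $(p,q)$ if each $x$ is labelled with probability at most $p$ and each $y$ with probability at most $q$.

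We want the edges of a given bipartite graph to match with a prescribed probability and never to clash.

\begin{lemma}\label{lem:label}
Let $G\subseteq X\times Y$ be a bipartite graph such that every nonempty rectangle contained in $G$ is contained in some $A_z\times B_z$. Let $D\ge1$ and suppose that
\[
 \text{$G$ has maximum degree at most $D$}\qquad\text{or}\qquad \sum_{z\in Z}|A_z||B_z|\le D^3 .
\]
Let $W\ge32D$ be a power of two. Then $X\times Y$ can be partitioned into at most $1+\log_{4/3}(|X||Y|)$ rectangles $X'\times Y'$ with the following property. There is a random labelling of $X'$ and $Y'$, with densities $(2^{-t},2^t/W)$ for some integer $0\le t\le\log W$, such that for each $(x,y)\in X'\times Y'$
\begin{equation}\label{eq:label}
 \Pr[\text{match}]=\frac{\theta}{3W},\qquad \Pr[\text{clash}]\le\frac{1-\theta}{W}
\end{equation}
for some $\theta=\theta(x,y)\in[0,1]$, where $\theta=1$ if $(x,y)\in G$.
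\end{lemma}

\begin{proof}
We start with a hashing step of the kind used for communication with side information (cf.~\cite{Orl}). Suppose that each $x$ proposes at most one label, and each $y$ holds a list of at most $M$ labels. Pad each list to length $M$ with dummy labels. Mark all labels independently with probability $1/M$. Give $x$ its proposal if that is marked. Give $y$ the label $z\in Z$ if $z$ is the only marked member of its padded list, and then keep this label with probability $\frac13(1-1/M)^{1-M}<1$, read as $\frac13$ when $M=1$.

Each $x$ is labelled with probability at most $1/M$. If the proposal of $x$ is on the list of $y$, the pair matches with probability exactly $1/(3M)$ and never clashes. Otherwise it never matches, and it clashes with probability at most $1/M$.

By symmetry we may assume $|X|\le|Y|$. We will find a labelling as in \eqref{eq:label} for a rectangle $X\times Y'$ with $|Y'|\ge|Y|/4$. The hypotheses are inherited by $X\times(Y\setminus Y')$, so repeating the construction proves the lemma. Let $N(\cdot)$ denote neighbourhoods in $G$.

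Suppose first that at least half of the elements of $Y$ have degree at most $D$, and let $Y'$ consist of these. Each $x$ with $N(x)\neq\emptyset$ proposes a label $z$ with $\{x\}\times N(x)\subseteq A_z\times B_z$. Each $y\in Y'$ lists the proposals of its neighbours. Hashing with $M=W$ gives \eqref{eq:label}, with densities $(1/W,1)$.

Otherwise we have $\sum_z|A_z||B_z|\le D^3$. Put
\[
 Z(x,y):=\{z\colon (x,y)\in A_z\times B_z\},\qquad n_y:=\sum_{x\in X}|Z(x,y)| .
\]
Let $Y'$ consist of all $y$ of degree greater than $D$ with $n_y\le4D^3/|Y|$. Since $\sum_yn_y\le D^3$, we have $|Y'|\ge|Y|/4$. Call $x'\in N(y)$ \emph{good} for $y\in Y'$ if $|Z(x',y)|\le 8D^2/|X|$. This threshold is at least $2n_y/|N(y)|$, so $y$ has at least $D/2$ good neighbours. The threshold is also at least $1$, because $Z(x',y)\ne\emptyset$ for $x'\in N(y)$. Let $M$ be the power of two with $8D^2/|X|\le M<16D^2/|X|$. Then
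\[
 \frac MW\le\frac{D}{2|X|}<1 .
\]

Draw one element $x'\in X$ uniformly at random. Each $x$ that has a common neighbour with $x'$ proposes a label $z$ with
\[
 \{x,x'\}\times(N(x)\cap N(x'))\subseteq A_z\times B_z .
\]
An element $y\in Y'$ takes part if $x'$ is good for it and an independent coin succeeds. Choose the bias of the coin so that $y$ takes part with total probability exactly $M/W$. If it does, its list is $Z(x',y)$. Otherwise it stays unlabelled.

Now apply the hashing step. The densities are $(1/M,M/W)$. Equation \eqref{eq:label} holds with $\theta$ equal to the fraction of good neighbours $x'$ of $y$ for which the proposal of $x$ lies in $Z(x',y)$. If $(x,y)\in G$, this fraction is $1$.
\end{proof}

\subsection{Chains in a cone}\label{sec:cone}

Let $V\subseteq\R^J$ be a subspace of dimension $r$ that contains $\one$. Let $K=V\cap\R^J_{\ge0}$, and let $K^*\subseteq V^*$ be the dual cone. For a strictly positive $x\in V$ put
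\[
 \|u\|_x:=\max_j\frac{|u(j)|}{x(j)},\qquad U_x:=\{u\in V\colon\|u\|_x\le1\},\qquad v(x):=\vol(U_x).
\]
We normalize Lebesgue measure on $V$ by $v(\one)=1$ and give $V^*$ the dual measure. The function $v$ is monotone and homogeneous of degree $r$, and hence continuous.

Call two positive vectors $x,x'$ \emph{close} if $x/2\le x'\le2x$. Fix a maximal set $\Net$ of positive vectors in $V$ no two of which are close. Then every positive vector in $V$ is close to a member of $\Net$, and the \emph{cells} $x+\frac14U_x$, $x\in\Net$, are pairwise disjoint. These cells are Macbeath regions of $K$. We pair them with regions of reciprocal volume in the dual cone. Counting with such pairs is an idea from polytope approximation, see Arya et al.\ \cite{AAFM}.

\begin{lemma}\label{lem:dual}
There are parallelepipeds $M_x\subseteq K^*$, one for each positive $x\in V$, such that
\begin{enumerate}
\item $\|u\|_x\le\xi(u)\le2r\|u\|_x$ for all $u\in K$ and $\xi\in M_x$;
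\item $(2/r)^r\le v(x)\vol(M_x)\le2^r$;
\item no point of $V^*$ lies in more than $C$ of the sets $M_x$ with $x\in\Net$.
\end{enumerate}
Moreover, the set $E:=\{\xi\in K^*\colon\xi(\one)\le1\}$ has volume at most $C$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:basis} to the functionals $u\mapsto u(j)/x(j)$ to get a basis $\eta_1,\dots,\eta_r$ of $V^*$. Let $M_x=\{\sum_kt_k\eta_k\colon1\le t_k\le2\}$. Then (i) is immediate. The parallelepiped $\Pi=\{u\colon|\eta_k(u)|\le1\ \forall k\}$ has volume $2^r/\vol(M_x)$ and satisfies $U_x\subseteq\Pi\subseteq rU_x$. This gives (ii).

If $M_x$ meets $M_{x'}$, then (i) implies $x'\le2rx$ and $x\le2rx'$. So the cell of $x'$ lies in $3rU_x$ and has volume at least $(8r)^{-r}v(x)$. The cells are disjoint, and (iii) follows.

Finally take $x=\one$. Every $\xi\in E$ has absolute value at most $1$ on $U_\one$, hence at most $r$ on $\Pi$. Its coefficients in the basis $(\eta_k)$ thus lie in $[-r,r]$, and $\vol(E)\le(2r)^r\vol(M_\one)\le C$.
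\end{proof}

For $x,y\in\Net$ write $x\preceq y$ if $x\le4y$. For an integer $k$ let
\[
 \Net_k:=\{x\in\Net\colon|\log v(x)-k|\le r\}.
\]
Let $H_{k,l}$ be the $0/1$ matrix of the relation $\preceq$ on $\Net_k\times\Net_l$. We bound its operator norm on $\ell^2$. The small gain $\kappa$ in the exponent is needed to reach the ranks $8$ and $14$.

\begin{lemma}\label{lem:operator}
There is $\kappa>0$, depending only on $r$, such that for all integers $k,l$
\[
 \|H_{k,l}\|\le C\,2^{(l-k)/2}\min\{1,\,2^{-\kappa(l-k)}\}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda(s)=\max\{0,1-|s|/(20r)\}$. We first show that bounded, compactly supported functions $F$ on $K$ and $F'$ on $K^*$ satisfy
\begin{equation}\label{eq:plancherel}
 \Big|\iint F(u)F'(\xi)\Lambda(\xi(u))\,du\,d\xi\Big|\le C\|F\|_2\|F'\|_2 .
\end{equation}
Since $\xi(u)\ge0$ throughout, we may change $\Lambda$ on the negative half-line. Replace it by
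\[
 \chi(s):=\sum_{j=0}^r(-1)^j\binom rj\Lambda(s+20rj).
\]
The Fourier transform $\widehat\chi(t)=(1-e^{40\pi irt})^r\widehat\Lambda(t)$ satisfies $|\widehat\chi(t)|\le C\min\{|t|^r,t^{-2}\}$. By Fourier inversion, the integral in \eqref{eq:plancherel} equals $\int\widehat\chi(t)\int F'(\xi)\widehat F(-t\xi)\,d\xi\,dt$. By Plancherel's theorem, the inner integral has absolute value at most $|t|^{-r/2}\|F\|_2\|F'\|_2$. As $\int|\widehat\chi(t)||t|^{-r/2}dt<\infty$, this proves \eqref{eq:plancherel}.

Given finitely supported $f,g\colon\Net\to\R_{\ge0}$, let $F$ equal $f(x)v(x)^{-1/2}$ on the cell of $x$, and zero outside the cells. Let $F'(\xi)$ be the sum of $g(y)v(y)^{1/2}$ over all $y$ with $\xi\in M_y$. By Lemma~\ref{lem:dual}, $\|F\|_2\le C\|f\|_2$ and $\|F'\|_2\le C\|g\|_2$. If $x\preceq y$, then every $u$ in the cell of $x$ satisfies $u\le5y$. So $\xi(u)\le10r$ and $\Lambda(\xi(u))\ge1/2$ for all $\xi\in M_y$. Therefore \eqref{eq:plancherel} gives
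\[
 \sum_{x\preceq y}\sqrt{v(x)/v(y)}\,f(x)g(y)\le C\|f\|_2\|g\|_2 .
\]
Put $T_{k,l}:=2^{(k-l)/2}H_{k,l}$. Each $y$ belongs to at most $2r+1$ of the sets $\Net_l$. Hence there is $C_1\ge1$, depending only on $r$, such that
\begin{equation}\label{eq:square}
 \sum_{l}\|f\,T_{k,l}\|_2^2\le C_1\|f\|_2^2
\end{equation}
for all nonnegative row vectors $f\in\ell^2(\Net_k)$. In particular $\|T_{k,l}\|^2\le C_1$.

We pass from square summability to exponential decay as in Datko's stability theorem \cite{Dat}. The point is the entrywise inequality
\begin{equation}\label{eq:submult}
 T_{k,l}\le T_{k,s}T_{s,l}\qquad(k\le s\le l).
\end{equation}
Indeed, let $x\in\Net_k$ and $y\in\Net_l$ with $x\preceq y$. Then $x/2\le2y$, $v(x/2)\le2^k$ and $v(2y)\ge2^l$. Some $u$ on the segment from $x/2$ to $2y$ therefore has $v(u)=2^s$. Any $z\in\Net$ close to $u$ lies in $\Net_s$ and satisfies $x\preceq z\preceq y$.

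By \eqref{eq:submult}, $\|fT_{k,l}\|_2^2\le C_1\|fT_{k,s}\|_2^2$ for $f\ge0$ and $k\le s\le l$. Summing over $s$ and using \eqref{eq:square} yields $(l-k+1)\|T_{k,l}\|^2\le C_1^2$. With $R=\lceil4C_1^2\rceil$ we get $\|T_{k,k+R}\|\le1/2$ for every $k$. Iterating \eqref{eq:submult} proves the lemma with $\kappa=1/R$.
\end{proof}

\subsection{Labelling a normalized matrix}

We now combine the two preceding subsections. It is important that the list of densities below does not depend on the matrix.

\begin{proposition}\label{prop:scale}
For every $r\ge3$ there is $\alpha\in(0,(r-2)/6)$ with the following property. For every $0<\eps\le1/(3r)$ there are a number $W$ and a finite family of pairs of positive numbers $(p_\sigma,q_\sigma)_{\sigma\in\Sigma}$ with
\[
 W\le C\eps^{-\alpha},\qquad|\Sigma|\le C\log^4(1/\eps),\qquad p_\sigma q_\sigma=1/W,
\]
such that every normalized matrix $S\in\R^{I\times J}$ of rank $r$ admits
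\begin{enumerate}
\item partitions of $I$ and of $J$ into at most $C\eps^{-r}$ classes each;
\item a finite family of nonempty rectangles $I_z\times J_z$ on which $S\le256r^2\eps$;
\item for each $\sigma\in\Sigma$, a random labelling with respect to this family that is constant on classes and has densities $(p_\sigma,q_\sigma)$.
\end{enumerate}
For all $(i,j)\in I\times J$, the numbers
\[
 \theta_{ij}:=3W\sum_{\sigma}\Pr\nolimits_\sigma[(i,j)\text{ is a match}],\qquad
 \theta'_{ij}:=W\sum_{\sigma}\Pr\nolimits_\sigma[(i,j)\text{ is a clash}]
\]
satisfy $\theta_{ij}+\theta'_{ij}\le1$, and $\theta_{ij}=1$ whenever $S_{ij}\le\eps$.
\end{proposition}

\begin{proof}
Apply Section~\ref{sec:cone} to the row space $V$ of $S$. For each row $i$, choose $x_i\in\Net$ close to the vector $(S_{ij}+\eps)_{j\in J}$. For each column $j$, apply Lemma~\ref{lem:basis} to
\[
 \{u\in V\colon0\le u\le4,\ u(j)\le4\eps\}.
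\]
This gives a vector $u_j$ that dominates the set and satisfies $4\eps\le u_j\le4r$ and $u_j(j)\le4r\eps$. Choose $y_j\in\Net$ close to $ru_j$. Then
\begin{equation}\label{eq:range}
 \eps/2\le x_i\le4,\qquad\|x_i\|_\one\ge1/2,\qquad 2r\eps\le y_j\le8r^2,\qquad y_j(j)\le8r^2\eps .
\end{equation}
Let $X=\{x_i\colon i\in I\}$ and $Y=\{y_j\colon j\in J\}$. The classes in (i) are the fibres of the maps $i\mapsto x_i$ and $j\mapsto y_j$. Put
\[
 I_z:=\{i\colon x_i\preceq z\},\qquad J_z:=\{j\colon z\preceq y_j\},
\]
and let $Z$ be the set of all $z\in\Net$ for which both are nonempty. On $I_z\times J_z$ we have $S_{ij}\le2x_i(j)\le32y_j(j)\le256r^2\eps$, as required in (ii). All members of $X$, $Y$ and $Z$ have entries between $\eps/8$ and $32r^2$. Comparing the volumes of their cells shows that there are at most $C\eps^{-r}$ of them. Moreover, $\lfloor\log v\rfloor$ takes at most $C\log(1/\eps)$ values on them.

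Let $G:=\{(x_i,y_j)\colon S_{ij}\le\eps\}$. If $S_{ij}\le\eps$, then $x_i(j)\le4\eps$, so $x_i\le u_j\le2y_j/r$. Now let $A\times B\subseteq G$ be nonempty. By Lemma~\ref{lem:basis}, some sum $u$ of at most $r$ elements of $A$ dominates $A$. Then $u\le2y$ for all $y\in B$. Any $z\in\Net$ close to $u$ satisfies $x\preceq z\preceq y$ for all $(x,y)\in A\times B$. This is the covering hypothesis of Lemma~\ref{lem:label}.

Next we claim that
\begin{equation}\label{eq:shell}
 \sum_{y\in Y}v(y)\le C\eps,\qquad\sum_{x\in X}\frac1{v(x)}\le C\eps^{1-r}.
\end{equation}
By \eqref{eq:range}, the cells of the points $y\in Y$ lie in $\{u\in V\colon0\le u\le10r^2\}$ and avoid the subset where $u>10r^2\eps$. The remaining volume is $(5r^2)^r(1-(1-\eps)^r)\le C\eps$. This proves the first inequality.

For the second, fix $\xi_0\in M_\one$ and let $x\in X$. Lemma~\ref{lem:dual} and \eqref{eq:range} give $\xi_0(x)\ge1/2$ and $\xi_0(\one)\le2r$. They also give $\xi(x)\le2r$ and $\xi(\one)\le4r/\eps$ for all $\xi\in M_x$. Thus $M_x$ lies in $(4r/\eps)E$ and avoids its subset $5r\xi_0+(4r/\eps-10r^2)E$. The remaining volume is at most $C\eps^{1-r}$. Parts (ii) and (iii) of Lemma~\ref{lem:dual} complete the proof of \eqref{eq:shell}.

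Split $X$ and $Y$ into sets $X_k$ and $Y_l$ according to the value of $\lfloor\log v\rfloor$. Fix $k,l$ and write $\Delta=2^{l-k}$. By \eqref{eq:shell}, $|X_k||Y_l|\le C\eps^{2-r}/\Delta$. By Lemma~\ref{lem:operator}, the number of chains $x\preceq z\preceq y$ in $X_k\times Z\times Y_l$ is at most
\begin{equation}\label{eq:chains}
 \sum_s\sqrt{|X_k||Y_l|}\;\|H_{k,s}\|\,\|H_{s,l}\|\le C\log(1/\eps)\,\eps^{-(r-2)/2}\Delta^{-\kappa},
\end{equation}
where $s$ runs over the values of $\lfloor\log v\rfloor$ on $Z$. Also, the restriction of $G$ to $X_k\times Y_l$ has maximum degree at most $\|H_{k,l}\|^2\le C\Delta$.

Put $\alpha:=(r-2)/(6+\kappa)$. If $\Delta\le\eps^{-\alpha}$, the maximum degree is at most $C\eps^{-\alpha}$. Otherwise \eqref{eq:chains} is at most
\[
 C\log(1/\eps)\,\eps^{-3\alpha+\kappa\alpha/2}\le C\eps^{-3\alpha}.
\]
Hence Lemma~\ref{lem:label} applies to every nonempty $X_k\times Y_l$, with a common value $D=C\eps^{-\alpha}$ and the power of two $W\in[32D,64D)$.

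Altogether $X\times Y$ is partitioned into at most $h=\lceil C\log^3(1/\eps)\rceil$ rectangles, each with a labelling as in \eqref{eq:label}. Let $\Sigma=\{1,\dots,h\}\times\{0,\dots,\log W\}$, and give $(m,t)\in\Sigma$ the densities $(2^{-t},2^t/W)$. Assign the labelling of the $m$th rectangle to the index $(m,t)$ with the appropriate $t$, leaving all other elements unlabelled. Unused indices get the empty labelling. Finally pull the labellings back to $I$ and $J$. For each pair $(i,j)$ at most one index $\sigma$ contributes to $\theta_{ij}$ and $\theta'_{ij}$, so the last assertion follows from \eqref{eq:label}.
\end{proof}

\section{Limitations and thresholds}\label{sec:limit}

\subsection{Polytopes of low dimension}

On each rectangle $I_z\times J_z$ we find a small multiple of another bounded nonnegative matrix of rank at most $r$. We will decompose these matrices recursively and let them share their rank-one terms. Sharing creates an excess at the clashes. Clashes occur only at entries greater than $\eps$, where there is room to compensate for it. The idea of sharing terms among local pieces and correcting the excess elsewhere is used in the extended formulations of Kwan, Sauermann and Zhao \cite{KSZ}, who build on work of Shitov \cite{Shi}.

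To control the excess we keep track of densities. A \emph{profile} is a countable family of triples $(w_\tau,a_\tau,b_\tau)$ of positive numbers. A matrix in $\R^{I\times J}$ \emph{fits} the profile if it equals
\[
 \sum_\tau w_\tau\,\E[\varphi_\tau\psi_\tau^T]
\]
for random vectors $\varphi_\tau\in[0,1]^I$ and $\psi_\tau\in[0,1]^J$ with $\E\varphi_\tau\le a_\tau$ and $\E\psi_\tau\le b_\tau$. We require that the probability space is finite and that all but finitely many of the vectors vanish.

Fix $r\ge3$ and put $L:=256r^3$ and $\rho:=1/(12L)$. Take $W$, $\Sigma$ and $(p_\sigma,q_\sigma)$ from Proposition~\ref{prop:scale}, with $\eps$ so small that $L\eps\le1/2$ and $|\Sigma|\eps\le2$. Given $\Gamma\ge1$, we define a profile indexed by the finite words over $\Sigma$:
\begin{equation}\label{eq:profile}
\begin{aligned}
 w_\emptyset&=\Gamma^2, & a_\emptyset&=1/\Gamma, & b_\emptyset&=1/\Gamma,\\
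 w_{\sigma\tau}&=\frac{3WL\eps}{\rho}\,w_\tau,\qquad & a_{\sigma\tau}&=\rho\,p_\sigma a_\tau,\qquad & b_{\sigma\tau}&=\rho\,q_\sigma b_\tau .
\end{aligned}
\end{equation}
Whatever the value of $\Gamma$, we have
\begin{equation}\label{eq:mass}
 \sum_\tau w_\tau a_\tau b_\tau=\sum_{k\ge0}\Big(\frac{|\Sigma|\eps}4\Big)^k\le2 .
\end{equation}

\begin{lemma}\label{lem:recursion}
There is $\Gamma$, depending only on $r$ and $\eps$, such that the following holds for all integers $k\ge0$. For every matrix $S$ of rank at most $r$ with entries in $[0,1/r]$, some matrix $\widetilde S$ with $S-2^{-k}\le\widetilde S\le S$ fits the profile \eqref{eq:profile}.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ take $\widetilde S=0$. Suppose that the statement holds for $k$. Both fitting and the error bound are preserved by taking submatrices, adding zero rows or columns, and multiplying rows or columns by numbers in $[0,1]$. By Lemma~\ref{lem:normal}, it thus suffices to construct $\widetilde S$ with error $2^{-k-1}$ for a normalized matrix $S$ of rank $r$.

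Apply Proposition~\ref{prop:scale}. Let $S^z$ be the submatrix of $S/(L\eps)$ on $I_z\times J_z$. Its entries are at most $1/r$. By induction there are matrices $\widetilde S^z$ with $S^z-2^{-k}\le\widetilde S^z\le S^z$ that fit the profile, with random vectors $\varphi_\tau^z,\psi_\tau^z$. For each $z$ let $\zeta_z\in\{0,1\}$ be a coin with mean $\rho$. We take the labellings, the coins and the families of random vectors for the different $z$ to be mutually independent.

For $\sigma\in\Sigma$ and a word $\tau$, put $\varphi_{\sigma\tau}(i):=\zeta_z\varphi_\tau^z(i)$ if labelling $\sigma$ gives $i$ the label $z$, and $\varphi_{\sigma\tau}(i):=0$ if $i$ is unlabelled. Define $\psi_{\sigma\tau}$ from the vectors $\psi^z_\tau$ in the same way. The means of these vectors are at most $a_{\sigma\tau}$ and $b_{\sigma\tau}$. Separating matches from clashes, we obtain
\[
 \sum_{\sigma,\tau}w_{\sigma\tau}\E[\varphi_{\sigma\tau}\psi_{\sigma\tau}^T]=A+B,
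\]
where
\begin{align*}
 A_{ij}&=3WL\eps\sum_\sigma\sum_z\Pr\nolimits_\sigma[\text{$i$ and $j$ have label $z$}]\;\widetilde S^z_{ij},\\
 B_{ij}&=\frac{W\eps}4\sum_\sigma\sum_{z\ne z'}\Pr\nolimits_\sigma[\text{$i$ has label $z$, $j$ has label $z'$}]\sum_\tau w_\tau\,\E\varphi^z_\tau(i)\,\E\psi^{z'}_\tau(j).
\end{align*}
Since $L\eps\le1/2$, we have
\begin{equation}\label{eq:matched}
 \theta_{ij}S_{ij}-2^{-k-1}\le A_{ij}\le\theta_{ij}S_{ij}.
\end{equation}

Define $R_{ij}:=(1-\theta_{ij})S_{ij}-B_{ij}$. We claim that $R\ge0$ and that $\nu_\infty(R)$ is bounded in terms of $r$ and $\eps$ alone. Consider a block formed by a row class and a column class. On it $\theta$, $\theta'$ and all labelling probabilities are constant. If $\theta=1$, then $\theta'=0$ and $R$ vanishes on the block.

If $\theta<1$, then $S>\eps$ on the whole block. Dividing $\E\varphi^z_\tau$ by $a_\tau$ and $\E\psi^{z'}_\tau$ by $b_\tau$, we can write $B=\sum_\ell c_\ell u_\ell v_\ell^T$ on the block, where $c_\ell\ge0$ and $u_\ell,v_\ell$ have entries in $[0,1]$. By \eqref{eq:mass},
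\[
 c:=\sum_\ell c_\ell\le\frac{\eps\theta'}{2}\le\frac{(1-\theta)\eps}2 .
\]
On the block we therefore have the nonnegative decomposition
\[
 R=(1-\theta)\Big(S-\frac\eps2\Big)+\Big(\frac{(1-\theta)\eps}2-c\Big)\one\one^T
 +\sum_\ell c_\ell\big((\one-u_\ell)\one^T+u_\ell(\one-v_\ell)^T\big).
\]
Lemma~\ref{lem:far} shows that this block of $R$ has $\nu_\infty\le(4r/\eps+2)^r+2$. There are at most $C\eps^{-2r}$ blocks. So $\nu_\infty(R)\le\Gamma$ for a number $\Gamma\ge1$ that depends only on $r$ and $\eps$. This is the value of $\Gamma$ that we use in \eqref{eq:profile}. There is no circularity, because \eqref{eq:mass} holds for every $\Gamma$.

We can now write $R=\Gamma\,\E[\varphi\psi^T]$ with random vectors whose entries lie in $[0,1]$. Multiply $\varphi$ and $\psi$ by one common independent coin of mean $1/\Gamma$, and call the results $\varphi_\emptyset$ and $\psi_\emptyset$. Their means are at most $1/\Gamma$, and $R=w_\emptyset\E[\varphi_\emptyset\psi_\emptyset^T]$. Hence $\widetilde S:=A+B+R$ fits the profile. By \eqref{eq:matched} it satisfies $S-2^{-k-1}\le\widetilde S\le S$.
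\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that the following hold for every nonnegative matrix $S\ne0$.
\begin{enumerate}
\item If $S$ has rank at most $8$, then $\hsb(S)\le c_0$.
\item If $S$ has rank at most $14$, then $\nnb(S)\le c_0$.
\end{enumerate}
In particular, these bounds hold for every row and column scaling of every slack matrix of a polytope of dimension at most $7$ and at most $13$, respectively.
\end{theorem}

\begin{proof}
(i) Take $r=8$, so that $\alpha<1$. Then $|\Sigma|W\eps\to0$ as $\eps\to0$. Fix $\eps$ so small that
\[
 c_1:=\sum_\tau w_\tau=\Gamma^2\sum_{k\ge0}\big(36L^2|\Sigma|W\eps\big)^k
\]
is finite. Scale $S$ so that $\|S\|_\infty=1/r$, and take $\widetilde S$ from Lemma~\ref{lem:recursion}. Decomposing $S-\widetilde S$ entry by entry gives $\nu_\infty(S)\le c_1+|I||J|2^{-k}$. Letting $k\to\infty$, we get $\hsb(S)\le8c_1$.

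(ii) Take $r=14$, so that $\alpha<2$. Then $|\Sigma|\sqrt W\eps\to0$. Fix $\eps$ so small that
\begin{equation}\label{eq:ctwo}
 c_2:=\sum_\tau w_\tau\sqrt{a_\tau b_\tau}=\Gamma\sum_{k\ge0}\big(3L|\Sigma|\sqrt W\eps\big)^k
\end{equation}
is finite. We may delete the zero rows and columns of $S$. The singular value decomposition gives vectors $f_i,g_j\in\R^r$ with $S_{ij}=\langle f_i,g_j\rangle$ and
\[
 \sum_i\|f_i\|_2^2=\sum_j\|g_j\|_2^2\le\sqrt r\,\|S\|_F .
\]
Let $D_1$ and $D_2$ be diagonal with entries $\|f_i\|_2$ and $\|g_j\|_2$. Then $S=rD_1S'D_2$, where $S'$ has entries in $[0,1/r]$. Apply Lemma~\ref{lem:recursion} to $S'$. By the Cauchy--Schwarz inequality,
\[
 \E\big[\|D_1\varphi_\tau\|_2\|D_2\psi_\tau\|_2\big]\le\sqrt{a_\tau b_\tau}\,\|D_1\|_F\|D_2\|_F .
\]
Summing with the weights $w_\tau$ and letting $k\to\infty$ gives $\nu_2(S)\le r^{3/2}c_2\|S\|_F$.
\end{proof}

\subsection{Quaternionic polytopes}

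We now show that the rank $14$ in Theorem~\ref{thm:upper} cannot be increased. Identify the quaternions $\HH$ with $\R^4$, so that $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. Let $Q=[0,1]^4$ and $Q_N=\{0,1/N,\dots,(N-1)/N\}^4$, and define
\[
 P_N:=\conv\big\{(a,\;b,\;b\bar a,\;|a|^2,\;|b|^2)\colon a,b\in Q_N\big\}\subseteq\R^{14}.
\]
For $m,c\in\HH$ we have
\begin{equation}\label{eq:quat}
 |b-ma-c|^2=|b|^2+|m|^2|a|^2+|c|^2-2\langle b,c\rangle-2\langle b\bar a,m\rangle+2\langle a,\bar mc\rangle .
\end{equation}
So the left-hand side is the slack in a linear inequality that is valid for $P_N$. For $m,c\in Q_N$ this inequality is tight at $(a,b)=(0,c)$. Let $S_N$ be the matrix of these slacks, with rows $(m,c)\in Q_N^2$ and columns $(a,b)\in Q_N^2$. It has order $n=N^8$, rank at most $15$, and entries at most $36$.

\begin{theorem}\label{thm:lower}
As $N\to\infty$, we have $\nu_2(S_N)/N^8\to\infty$. Consequently $\nnb$ and $\hsb$ tend to infinity on the matrices $S_N$, and on suitable slack matrices of the polytopes $P_N\subseteq\R^{14}$.
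\end{theorem}

\begin{proof}
Let $\mathcal B$ be the set of nonnegative functions in the unit ball of $L^2(Q^2)$, extended by zero to $\HH^2$. It is compact and metrizable in the weak topology. For $\varphi,\psi\in\mathcal B$ and $t\in\HH$ put
\[
 h(a,b):=\int\psi(m,b-ma)\,dm,\qquad g_{\varphi,\psi}(t):=\iint\varphi(a,b)\,h(a,b-t)\,da\,db .
\]
Thus $g_{\varphi,\psi}$ is the density of $b-ma-c$ under the measure $\varphi(a,b)\psi(m,c)\,da\,db\,dm\,dc$. By Minkowski's inequality $\|h\|_{L^2(Q\times\HH)}\le1$. So $g_{\varphi,\psi}$ is continuous with values in $[0,1]$.

We claim that if $g_{\varphi,\psi}(0)=0$, then for real $t$
\begin{equation}\label{eq:flat}
 g_{\varphi,\psi}(t)\le2\pi^2t^2\qquad\text{and}\qquad\lim_{t\to0}\,g_{\varphi,\psi}(t)/t^2=0 .
\end{equation}
Since $\langle\xi,ma\rangle=\langle\xi\bar a,m\rangle$, the Fourier transform of $h$ in the variable $b$ is $\widehat\psi(\xi\bar a,\xi)$. The map $a\mapsto\xi\bar a$ multiplies volumes by $|\xi|^4$. Therefore
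\[
 \iint|\xi|^4\,|\widehat\psi(\xi\bar a,\xi)|^2\,da\,d\xi=\|\psi\|_2^2\le1 .
\]
Let $\partial$ be the derivative with respect to the real part of $b$. It follows that $h(a,\cdot)$ lies in the Sobolev space $W^{2,2}(\R^4)$ for almost all $a\in Q$, that $\partial h\in L^2(Q\times\HH)$, and that $\|\partial^2h\|_2\le4\pi^2$. Hence $g=g_{\varphi,\psi}$ is twice continuously differentiable along the real axis, with
\[
 |g''|\le4\pi^2,\qquad g'(0)=-\iint\varphi\,\partial h,\qquad g''(0)=\iint\varphi\,\partial^2h .
\]
If $g(0)=0$, then $\varphi h=0$ almost everywhere. The weak gradient of a Sobolev function vanishes almost everywhere on the zero set of the function \cite[Lemma~7.7]{GT}. Applying this to $h(a,\cdot)$ and then to $\partial h(a,\cdot)$ gives $g'(0)=g''(0)=0$. This proves \eqref{eq:flat}.

Now suppose that $\nu_2(S_N)/n$ is bounded along a subsequence. Regard a vector $u$ indexed by $Q_N^2$ as a step function on $Q^2$; its $L^2$ norm is $\|u\|_2/\sqrt n$. An optimal decomposition of $S_N$ then represents the step function of $S_N$ as $\int\varphi\otimes\psi\,d\mu_N$, where $\mu_N$ is a nonnegative measure on $\mathcal B^2$ of total mass $\nu_2(S_N)/n$. Along a further subsequence, the $\mu_N$ converge weakly to a finite nonnegative measure $\mu$.

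For each $F\in L^2(Q^2\times Q^2)$, the map $(\varphi,\psi)\mapsto\langle F,\varphi\otimes\psi\rangle$ is continuous on $\mathcal B^2$, because $F$ is an $L^2$ limit of finite sums of products. The step functions of $S_N$ converge uniformly to $|b-ma-c|^2$. Therefore
\[
 \big\langle F,\,|b-ma-c|^2\big\rangle=\int\langle F,\varphi\otimes\psi\rangle\,d\mu .
\]
Taking for $F$ arbitrary continuous functions of $b-ma-c$, we obtain
\begin{equation}\label{eq:mixture}
 |t|^2g_0(t)=\int g_{\varphi,\psi}(t)\,d\mu ,
\end{equation}
where $g_0$ is $g_{\varphi,\psi}$ for $\varphi=\psi=1$ on $Q^2$. Both sides are continuous, so \eqref{eq:mixture} holds for all $t\in\HH$.

At $t=0$ it shows that $g_{\varphi,\psi}(0)=0$ for $\mu$-almost all $(\varphi,\psi)$. Divide \eqref{eq:mixture} by $t^2$ and let $t\to0$ along the real axis. By \eqref{eq:flat} and dominated convergence, $g_0(0)=0$. But $g_0(0)$ is the volume of $\{(a,b,m)\in Q^3\colon b-ma\in Q\}$, which is positive. This contradiction proves the first assertion.

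Finally, $\|S_N\|_F\le36n$, $\|S_N\|_\infty\le36$ and $\nu_2(S_N)\le n\,\nu_\infty(S_N)$. So $\nnb(S_N)$ and $\hsb(S_N)$ tend to infinity. To obtain a slack matrix of $P_N$, append the facet inequalities with multipliers so small that neither $\|\cdot\|_F$ nor $\|\cdot\|_\infty$ more than doubles. This does not decrease $\nu_2$ or $\nu_\infty$.
\end{proof}

By Theorem~\ref{thm:upper}, the dimension of $P_N$ is exactly $14$ for large $N$. We collect the sharp statements.

\begin{corollary}\label{cor:threshold}
For an integer $r\ge2$, each of the following holds if and only if $r\le14$.
\begin{enumerate}
\item The bound $\nnb$ is bounded on the nonzero nonnegative matrices of rank at most $r$.
\item The bound $\nnb$ is bounded on the slack matrices of polytopes of dimension between $1$ and $r-1$.
\item There is $c>0$ with the following property. For all finite families $(f_i)$ and $(g_j)$ in the unit ball of $\R^r$ with $\langle f_i,g_j\rangle\ge0$ for all $i,j$, there are nonnegative vectors $u_i,v_j$ of Euclidean length at most $c$, in some dimension, with $\langle u_i,v_j\rangle=\langle f_i,g_j\rangle$ for all $i,j$.
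\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} settle (i) and (ii). For (iii) with $r\le14$, apply Lemma~\ref{lem:recursion} to $S=(\langle f_i,g_j\rangle/14)$ with the profile from \eqref{eq:ctwo}. For each word $\tau$ and each outcome $\omega$, give $u_i$ and $v_j$ the coordinates
\[
 (w_\tau\Pr[\omega])^{1/2}(b_\tau/a_\tau)^{1/4}\varphi_\tau(i)\qquad\text{and}\qquad
 (w_\tau\Pr[\omega])^{1/2}(a_\tau/b_\tau)^{1/4}\psi_\tau(j),
\]
evaluated at $\omega$. These vectors realize $\widetilde S$ and have squared length at most $c_2$. One further coordinate per matrix entry realizes $S-\widetilde S$. For large $k$ this adds at most $1$ to the squared lengths. Now multiply all vectors by $\sqrt{14}$.

Conversely, \eqref{eq:quat} writes the entries of $S_N$ as inner products of vectors in $\R^{15}$ whose lengths are bounded independently of $N$. If (iii) held for some $r\ge15$, we would get nonnegative factorizations $S_N=UV$ with $\nu_2(S_N)\le\|U\|_F\|V\|_F=O(N^8)$. This contradicts Theorem~\ref{thm:lower}.
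\end{proof}

\section{Concluding remarks}

In low dimension, the weakness of the two bounds does not come from a poor choice of slack matrix. Up to dimension $7$ for hyperplane separation, and up to dimension $13$ for the nuclear norm, no combination of scaling and redundancy certifies more than a constant. Yet the extension complexity in these dimensions can grow like the square root of the number of vertices. Our arguments say nothing about the self-scaled bound of \cite{FPb}, which requires each rank-one term to lie below the matrix entrywise.

We have not found the exact threshold for the hyperplane separation bound. The smallest dimension in which it is unbounded lies between $8$ and $14$. The two bounds behave differently in our recursion because a labelling with densities $(p,q)$ and $pq=1/W$ costs a factor of order $W$ in $\nu_\infty$, but only $\sqrt W$ in $\nu_2$. Is this difference real, or is the hyperplane separation bound also bounded up to dimension $13$?

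Our results are qualitative. The constant $c_0$ that the proof yields is enormous, and the compactness argument for Theorem~\ref{thm:lower} gives no rate of growth. It would be interesting to know the best constant for $3$-polytopes, and how fast the two bounds can grow in dimension $14$.

\end{document}
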